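\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\,\mathcal{U}\,}
\newcommand{\R}{\,\mathcal{R}\,}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\phi}{\varphi}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\inX}{\mathsf{in}}
\newcommand{\dm}{\bar\delta}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf
A Short Proof of Robust Decidability for Sampled-Data Control with a Given Sampling Period
}
\author{Claude}
\date{Autonomous unpublished manuscript}

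\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of J.~Liu's robust decidability theorem for sampled-data control. The theorem concerns an effectively given, locally Lipschitz system with compact state and input sets, a specification in linear temporal logic without the next operator, and a given sampling period. An algorithm either constructs a controller that tolerates disturbances of a prescribed size, or certifies that no controller tolerates slightly larger ones while meeting the specification, state constraint included, with a small margin. Our proof compares velocities instead of reachable sets. Rounding a trajectory gives a path on a grid, and joining the points of a path by straight segments gives an exact trajectory of the more perturbed system. No Gronwall estimate, abstraction relation or dwell-time reduction is needed. An example shows that the last of these leaves a gap in the original argument.
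\end{abstract}

\section{Introduction}

A common way to design a controller for a temporal logic specification is to replace the plant by a finite model and solve a game on that model. If the model is sound, a winning strategy yields a correct controller. A lost game says less, since the model may just be too coarse.

Liu \cite[Theorem~2]{liu2019} showed that both outcomes can be made informative. Take an effectively given, locally Lipschitz system with compact state and input sets, a next-free temporal logic formula that includes the state constraint, a sampling period $T$, and numbers $\delta_2>\delta_1\ge0$ and $\eps>0$. Then one can either construct a controller of period $T$ that enforces the formula under disturbances of size $\delta_1$, or certify that none enforces it with margin $\eps$ under disturbances of size $\delta_2$.

The proof in \cite{liu2019} carries a strategy through a dwell-time problem and an infinite sampled transition system to a finite abstraction, and then back again. It uses four auxiliary propositions and a completeness theorem. The latter rests on two Gronwall estimates for the Euler scheme, a correction of the nominal solution, and a limit argument to find the discretization parameters.

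This paper proves the same theorem by passing directly between trajectories and grid paths. There are three simplifications.
\begin{itemize}
\item A step on the grid is allowed when its \emph{velocity} is within $(\delta_1+\delta_2)/2$ of the vector field. One triangle inequality, read in both directions, gives soundness and completeness. We never estimate how far two solutions drift apart.
\item A path is read as a step function of continuous time, for which the discrete and continuous semantics agree exactly. This one identity replaces two approximate comparisons of the semantics.
\item The player in the finite game sees the state only at multiples of $T$. Strategies then transfer by composition with a rounding map, without any theory of abstraction relations or dwell times.
\end{itemize}
The third change also avoids a step of \cite{liu2019} that fails as stated (Section~\ref{sec:example}). We quote only two classical theorems on automata. They serve to solve the finite game, which the original proof has to do as well.

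\subsection{Related work}

Bisimilar finite models exist for controllable discrete-time linear systems \cite{tabuada2006}, and approximately bisimilar ones for incrementally stable systems \cite{pola2008}. Sound abstractions without stability assumptions are constructed in \cite{zamani2012,liu2016,reissig2017}, and \cite{liu2016} accounts for the behaviour between samples by margins on the propositions. Completeness up to a small perturbation was proved for discrete-time systems in \cite{liu2017} and for sampled-data systems in \cite{liu2019}. The sampled-data theorem also appears in \cite{liu2021}; our numbering and comparisons refer to the text of \cite{liu2019}. We know of no proof other than Liu's. Related completeness results treat reach-and-stay specifications \cite{li2018}, stochastic systems \cite{meng2023}, discrete-time monotone systems \cite{saoud2026}, and deductive proofs of robust reachability \cite{wafa2026}.

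The ingredients used here are not new. The closest source for the geometric step is Puri, Borkar and Varaiya \cite{puri1996}. They associate with a Lipschitz differential inclusion a finite graph that captures all of its trajectories and whose own trajectories solve a slightly enlarged inclusion. Theorem~\ref{thm:complete} is a version of their idea with inputs. Proposition~\ref{prop:intersample} combines stutter invariance \cite{lamport1983} with the fact that robust satisfaction survives uniformly small changes of a signal \cite{fainekos2009}. Letting an automaton guess unobserved states is standard in synthesis with incomplete information \cite{kupferman2000}. Our contribution is the short proof obtained by putting these ideas together.

\section{Problem formulation}

\subsection{Continuous-time control system}

We study $\dot x=f(x,u)$, where $f:\Real^n\times\Real^m\to\Real^n$, with a state set $X\subset\Real^n$, an input set $U\subset\Real^m$, and a set $X_0\subset X$ of initial states. We write $\abs{\cdot}$ for the maximum norm and $\B$ for its closed unit ball.

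A \emph{sample-and-hold strategy with period $T$} is a map $\sigma$ from nonempty finite sequences of states to $U$. (A partial map may be extended arbitrarily.) On $[kT,(k+1)T)$ it applies the constant input
$$
\sigma(\x(0),\x(T),\dots,\x(kT)).
$$

\subsection{Perturbed control system}

For $\delta\ge0$, let $\S_\delta$ be the differential inclusion
$$
\dot x\in f(x,u)+\delta\B .
$$
As usual, solutions are locally absolutely continuous and satisfy the inclusion almost everywhere. A \emph{$\sigma$-controlled trajectory} is a maximal solution that starts in $X_0$ and receives its input from $\sigma$.

\subsection{Specifications and labelling function}

Let $\Pi$ be a finite set of propositions. Formulas are built from $\Pi$, \textbf{true} and \textbf{false} with $\wedge$, $\vee$, until ($\mathcal U$) and release ($\mathcal R$). As in \cite{liu2019}, negations have been pushed down to the propositions and replaced by new propositions.

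A formula is evaluated on a signal $w$ with values in $2^\Pi$, whose time domain is either $[0,\infty)$ or $\{0,1,2,\dots\}$. A proposition $\pi$ holds at time $t$ if $\pi\in w(t)$. The formula $\psi_1\U\psi_2$ holds at $t$ if there is a \emph{witness} time $s\ge t$ such that $\psi_2$ holds at $s$ and $\psi_1$ holds at all times in $[t,s)$. The formula $\psi_1\R\psi_2$ means $\neg(\neg\psi_1\U\neg\psi_2)$. We abbreviate $\Box\psi=\textbf{false}\R\psi$ and $\Diamond\psi=\textbf{true}\U\psi$.

Given a \emph{labelling function} $L:\Real^n\to2^\Pi$ and a curve or sequence $\xi$ in $\Real^n$, we write $\xi\vDash(\phi,L)$ if $\phi$ holds at time $0$ on $L\circ\xi$. A labelling given only on $X$ is extended by $\emptyset$. The \emph{$\eps$-strengthening} of $L$ is
$$
L_\eps(x)=\bigcap_{y\in x+\eps\B}L(y).
$$

Following \cite[Remark~3]{liu2019} and \cite{liu2017}, we make the state constraint part of the specification. Thus $\phi$ always has a conjunct $\Box\inX$, where $\inX\in L(x)$ exactly when $x\in X$. This proposition is strengthened like any other. The Appendix shows how to drop that margin when $X_0$ is at a positive distance from the boundary of $X$.

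\subsection{Robust decidability of sampled-data control}

A strategy $\sigma$ \emph{realizes} $(\phi,L)$ for $\S_\delta$ if every $\sigma$-controlled trajectory of $\S_\delta$ is defined on $[0,\infty)$ and satisfies $(\phi,L)$.

\begin{problem}\label{prob:main}
Given $(\phi,L)$, $T>0$, $\delta_2>\delta_1\ge0$ and $\eps>0$, do one of the following:
\begin{itemize}
\item construct a strategy with period $T$ that realizes $(\phi,L)$ for $\S_{\delta_1}$; or
\item certify that no strategy with period $T$ realizes $(\phi,L_\eps)$ for $\S_{\delta_2}$.
\end{itemize}
\end{problem}

\begin{assumption}\label{as:main}
The map $f$ is locally Lipschitz, and $X$ and $U$ are compact.
\end{assumption}

An algorithm also needs access to the data. We call the data \emph{effectively given} if the kinds of operation used implicitly in \cite{liu2019} are available: computing with and comparing real numbers, bounding $f$ and its Lipschitz constant on a box, evaluating $f$ and the strengthened labels at a point, listing the grid cells that meet $X_0$, and producing finite nets of $U$. Approximate versions suffice (Remark~\ref{rem:precision}).

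Fix a compact box $D$ with $X$ in its interior, and replace $f(x,u)$ by $f(p(x),u)$, where $p$ is the coordinatewise projection onto $D$. A trajectory that violates $\Box\inX$ does so before it leaves $D$, and inside $D$ nothing has changed. The realizing strategies are therefore the same. From now on we have known constants $M$ and $K$ with
\begin{align*}
\abs{f(x,u)}&\le M,\\
\abs{f(x,u)-f(y,v)}&\le K\max\{\abs{x-y},\abs{u-v}\}
\end{align*}
on all of $\Real^n\times U$. In particular, every trajectory is defined on $[0,\infty)$.

\section{Transition Systems and Finite Abstractions}

\subsection{A transition system on a grid}

Put
$$
\dm=\frac{\delta_1+\delta_2}{2},\qquad \gamma=\frac{\delta_2-\delta_1}{4},
$$
so that $\delta_1+2\gamma=\dm$ and $\dm+2\gamma=\delta_2$. Choose $r>0$, and then a step $\tau=T/N$ with $N$ a positive integer, such that
\begin{equation}\label{eq:param}
r\le\eps/2,\qquad Kr\le\gamma,\qquad (M+\delta_2)\tau\le r .
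\end{equation}
Let $[x]$ be the point of the grid $Q=\gamma\tau\mathbb Z^n$ nearest to $x$, with ties rounded up. The rounding error is at most $\eta=\gamma\tau/2$. Let $A\subset U$ be a finite set such that every point of $U$ is within $r$ of a point of $A$.

\begin{definition}\em
The transition system $\T=(Q,A,R)$ has initial states $Q_0=\{[x]:x\in X_0\}$, and $(q,a,q^+)\in R$ if and only if
\begin{equation}\label{eq:R}
\abs{\frac{q^+-q}{\tau}-f(q,a)}\le\dm .
\end{equation}
A \emph{strategy for $\T$} is a map $\mu$ from nonempty finite sequences in $Q$ to $A$. A \emph{$\mu$-controlled path} is a sequence $q_0,q_1,\dots$ with $q_0\in Q_0$ and
$$
\big(q_i,\ \mu(q_0,q_N,\dots,q_{kN}),\ q_{i+1}\big)\in R
$$
whenever $kN\le i<(k+1)N$. We call $\mu$ \emph{winning} if all such paths satisfy $(\phi,L_{\eps/2})$.
\end{definition}

\subsection{Curves and paths}

A curve $\x:[0,\infty)\to\Real^n$ \emph{follows} a sequence $\rho=q_0,q_1,\dots$ if $\abs{\x(t)-q_{\lfloor t/\tau\rfloor}}\le r$ for all $t\ge0$.

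\begin{prop}[Inter-sample correctness]\label{prop:intersample}
If $\x$ follows $\rho$, then
$$
\x\vDash(\phi,L_\eps)\ \Rightarrow\ \rho\vDash(\phi,L_{\eps/2})\ \Rightarrow\ \x\vDash(\phi,L).
$$
\end{prop}

\begin{proof}
Let $w_i=L_{\eps/2}(q_i)$ and $w(t)=w_{\lfloor t/\tau\rfloor}$. Since $r\le\eps/2$,
\begin{equation}\label{eq:labels}
L_\eps(\x(t))\subset w(t)\subset L(\x(t)).
\end{equation}
All four connectives are monotone in both arguments, so the truth of $\phi$ passes from each of these three signals to the next.

It remains to see that a formula holds on $w$ at time $t$ exactly when it holds on the sequence $w_0,w_1,\dots$ at $i=\lfloor t/\tau\rfloor$. We use induction on the formula. Propositions and Boolean operations, including negation, are immediate, so only until needs checking. If $s$ is a witness at $t$, then $j=\lfloor s/\tau\rfloor$ is a witness at $i$, because $[t,s)$ meets every interval $[l\tau,(l+1)\tau)$ with $i\le l<j$. If $j$ is a witness at $i$, then $s=\max\{t,j\tau\}$ is a witness at $t$, because $[t,s)$ meets only those intervals.
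\end{proof}

\subsection{Solving the finite game}

We use two classical results.
\begin{itemize}
\item From a temporal logic formula one can compute a nondeterministic B\"uchi automaton that accepts exactly the sequences violating it \cite{vardi1994}.
\item Given a nondeterministic B\"uchi automaton over a finite alphabet $\Sigma\times\Gamma$, one can decide whether there is a map $\mu:\Sigma^+\to\Gamma$ such that the automaton accepts no word of the form $(s_k,\mu(s_0,\dots,s_k))_{k\ge0}$. If there is, one can compute such a $\mu$ with finite memory. This is the B\"uchi--Landweber theorem \cite{buchi1969}.
\end{itemize}

\begin{prop}\label{prop:game}
For effectively given data, one can decide whether $\T$ has a winning strategy and, if so, compute one with finite memory.
\end{prop}

\begin{proof}
Every pair $(q,a)$ has finitely many successors, and $[q+\tau f(q,a)]$ is one of them. So every finite controlled path extends to an infinite one, and a strategy that lets a path leave $D$ loses, by $\Box\inX$. We may therefore merge all grid points outside $D$ into one absorbing state with empty label. This makes $Q$ finite.

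Call a word $(s_k,a_k)_{k\ge0}$ over $Q\times A$ \emph{bad} if $(\phi,L_{\eps/2})$ is violated by some sequence $q_0,q_1,\dots$ with
$$
q_0\in Q_0,\quad q_{kN}=s_k,\quad (q_i,a_{\lfloor i/N\rfloor},q_{i+1})\in R
$$
for all $i$ and $k$. By definition, $\mu$ is winning exactly when no word with $a_k=\mu(s_0,\dots,s_k)$ for all $k$ is bad.

A B\"uchi automaton recognizes the bad words. It guesses the $q_i$, $N$ steps per letter, checks the displayed conditions, and feeds the labels to the automaton for violations of $\phi$. It accepts if that automaton visits an accepting state during infinitely many blocks of $N$ steps. Now apply the B\"uchi--Landweber theorem.
\end{proof}

\section{Robustly Complete Abstraction and Robust Decidability}

\subsection{Robustly complete abstraction}

The next theorem is the only estimate on the dynamics that we need. Rounding the endpoints of a step changes its velocity by at most $\gamma$, and the vector field along the step stays within $\gamma$ of its value at the grid point.

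\begin{theorem}[Robust completeness]\label{thm:complete}
Let $q,q^+\in Q$ and $a\in A$. Let $x,x^+\in\Real^n$ and $u\in U$ satisfy $\abs{x-q}\le\eta$, $\abs{x^+-q^+}\le\eta$ and $\abs{u-a}\le r$.
\begin{itemize}
\item[(a)] If a solution $\y$ of $\S_{\delta_1}$ with input $u$ goes from $x$ to $x^+$ in time $\tau$, then $(q,a,q^+)\in R$.
\item[(b)] If $(q,a,q^+)\in R$, then the segment $\y(t)=x+t(x^+-x)/\tau$, $0\le t\le\tau$, solves $\S_{\delta_2}$ with input $u$.
\end{itemize}
In both cases $\abs{\y(t)-q}\le r$ on $[0,\tau]$.
\end{theorem}

\begin{proof}
In both cases $\y$ has mean velocity $v=(x^+-x)/\tau$, and
\begin{equation}\label{eq:round}
\abs{v-\frac{q^+-q}{\tau}}\le\frac{2\eta}{\tau}=\gamma .
\end{equation}
The speed of $\y$ is at most $M+\delta_1$ in (a). In (b) it is at most $M+\dm+\gamma$, by \eqref{eq:R} and \eqref{eq:round}. Neither bound exceeds $M+\delta_2-\gamma$, so \eqref{eq:param} gives
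$$
\abs{\y(t)-q}\le\eta+(M+\delta_2-\gamma)\tau\le r,
$$
and hence
\begin{equation}\label{eq:freeze}
\abs{f(\y(t),u)-f(q,a)}\le Kr\le\gamma .
\end{equation}

(a) By \eqref{eq:freeze}, $\dot\y(t)$ lies almost everywhere in the ball of radius $\delta_1+\gamma$ about $f(q,a)$. So does its mean $v$. Adding \eqref{eq:round} gives \eqref{eq:R}, because $\delta_1+2\gamma=\dm$.

(b) Adding \eqref{eq:R}, \eqref{eq:round} and \eqref{eq:freeze} gives $\abs{v-f(\y(t),u)}\le\dm+2\gamma=\delta_2$.
\end{proof}

\subsection{Robust decidability}

\begin{theorem}[Robust decidability]\label{thm:main}
Under Assumption~\ref{as:main} and for effectively given data, there is an algorithm that solves Problem~\ref{prob:main}. The strategy it constructs has finite memory.
\end{theorem}

\begin{proof}
Use Proposition~\ref{prop:game} to decide whether $\T$ has a winning strategy.

Suppose that it has one, $\mu$. Output the strategy
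$$
\sigma(x_0,\dots,x_k)=\mu([x_0],\dots,[x_k])
$$
with period $T$. Let $\x$ be a $\sigma$-controlled trajectory of $\S_{\delta_1}$, and put $q_i=[\x(i\tau)]$. By Theorem~\ref{thm:complete}(a) with $u=a$, this sequence is a $\mu$-controlled path and $\x$ follows it. The path satisfies $(\phi,L_{\eps/2})$, so $\x\vDash(\phi,L)$ by Proposition~\ref{prop:intersample}.

If $\T$ has no winning strategy, output the negative answer. To justify it, suppose that some $\sigma$ with period $T$ realizes $(\phi,L_\eps)$ for $\S_{\delta_2}$. For each $q\in Q$ fix a point $\hat q$ with $[\hat q]=q$, taking $\hat q\in X_0$ when $q\in Q_0$. Define $\mu$ by choosing $\mu(s_0,\dots,s_k)\in A$ with
$$
\abs{\mu(s_0,\dots,s_k)-\sigma(\hat s_0,\dots,\hat s_k)}\le r .
$$
Let $\rho=q_0,q_1,\dots$ be a $\mu$-controlled path, and let $\y$ be the piecewise linear curve with vertices $\y(i\tau)=\hat q_i$. Its samples are $\y(kT)=\hat q_{kN}$. By Theorem~\ref{thm:complete}(b), $\y$ is thus a $\sigma$-controlled trajectory of $\S_{\delta_2}$ and follows $\rho$. Hence $\y\vDash(\phi,L_\eps)$, and $\rho\vDash(\phi,L_{\eps/2})$ by Proposition~\ref{prop:intersample}. So $\mu$ is winning, a contradiction.
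\end{proof}

This completes the proof of \cite[Theorem~2]{liu2019}. The rest of the paper comments on the statement and its variants.

\begin{remark}
Initial states are left implicit in \cite{liu2019}. Our game depends on $X_0$ only through $Q_0$. Solving it from each of the finitely many grid points $[x]$, $x\in X$, therefore answers Problem~\ref{prob:main} for all individual initial states at once.
\end{remark}

\begin{remark}\label{rem:precision}
The proof uses the values $f(q,a)$ only through \eqref{eq:freeze} and the bound $M$, and the labels only through \eqref{eq:labels}. Of the rounding it needs only $\abs{x-[x]}\le\eta$ and $[X_0]\subset Q_0\subset X_0+\eta\B$. Decreasing $r$, increasing $M$ and refining the grid leaves slack in each of these conditions, so finite precision is enough. Likewise, a known modulus of continuity can replace the Lipschitz constant.
\end{remark}

\begin{remark}
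Keep only the grid points within $\eta$ of $X$, and relate $x\in X$ to $q$ when $\abs{x-q}\le\eta$. Parts (a) and (b) of Theorem~\ref{thm:complete} then give the two abstraction relations of \cite[Theorem~1]{liu2019}, provided that the arc of $\S_{\delta_2}$ joining two points of $X$ may leave $X$. The proviso is void for convex $X$, and the arc constructed in \cite{liu2019} is not shown to stay in $X$ either. It plays no part in Theorem~\ref{thm:main}.
\end{remark}

Two variants are stated in \cite{liu2019}. Theorem~3 there is Theorem~\ref{thm:main} for small $T$. Theorem~4 there follows by rescaling time, an idea we take from \cite[Lemma~1]{liu2019}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, for each $T^*>0$ one can compute a period $T$ and solve Problem~\ref{prob:main} in such a way that a negative answer also excludes every period $T'\ge T^*$.
\end{corollary}

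\begin{proof}
Take $T=T^*(\delta_2-\dm)/(M+\dm)$ and apply Theorem~\ref{thm:main} with $\dm$ in place of $\delta_2$. Suppose that $\sigma$ realizes $(\phi,L_\eps)$ for $\S_{\delta_2}$ with period $T'\ge T^*$. Let $k=\lceil T'/T\rceil$ and $c=kT/T'$, so that $1\le c\le1+T/T^*$. Run $\sigma$ on $\S_{\dm}$ with period $kT$. If $\x$ is a resulting trajectory, then $t\mapsto\x(ct)$ is $\sigma$-controlled with period $T'$, with disturbance at most $(c-1)M+c\dm\le\delta_2$. Rescaling time does not affect satisfaction, so $\x\vDash(\phi,L_\eps)$. A strategy with period $kT$ is also one with period $T$ that ignores some samples. The answer therefore cannot be negative.
\end{proof}

\section{Example}\label{sec:example}

A dwell-time strategy in \cite{liu2019} changes its input only at multiples of $T=N\tau$, but reads the state at every multiple of $\tau$. Proposition~2(2) of that paper asserts that it can be replaced by a strategy with period $T$. The following example shows that the extra readings can matter, which is why our game hides them.

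\begin{ex}\em
Let
$$
\dot y=-y+d_1,\qquad \dot z=-z+u+d_2,\qquad \abs{d_1},\abs{d_2}\le1,
$$
with $U=\{0,4\}$, $X=[-6,6]^2$ and $X_0=\{(0,0)\}$. All trajectories stay in $X$ and have $\abs{\dot y}\le2$. Take $T=2$, $\tau=1/8$, and require
$$
\big(\Box(y\le\tfrac12)\wedge\Box(z\le1)\big)\vee\big(\Diamond(y\ge\tfrac14)\wedge\Diamond(z\ge2)\big).
$$

A dwell-time strategy succeeds. It applies $u=0$, and switches permanently to $u=4$ at the first multiple of $T$ after a reading with $y\ge\frac14$. If such a reading occurs, the second disjunct holds. Otherwise $y\le\frac14+2\tau=\frac12$ and $z\le1$ at all times.

No strategy with period $T$ succeeds. Let $d_2=0$. The trajectory with $y\equiv0$ would have to satisfy the first disjunct, so it has $z\le1$ throughout. Now let $y=1-e^{-t}$ on $[0,1]$, and then let $y$ fall at unit speed to $0$ and stay there. This needs only $\abs{d_1}\le1$, and $y$ is back at $0$ before time $2$. The samples, the inputs and $z$ are thus unchanged. Since $y(1)>\frac12$ and $z\le1$, both disjuncts fail.
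\end{ex}

\section{Conclusions}

For a given sampling period, Liu's robust decidability theorem follows from one estimate on velocities, one identity for step signals, and the classical solution of finite games. Rounding turns a winning strategy into a controller, and linear interpolation turns a robust controller into a winning strategy. We make no claim of efficiency: the grid is large, and hiding the intermediate states makes the game one of imperfect information. The question raised in \cite{liu2019} of treating all positive sampling periods with a single procedure is not addressed here.

\appendix

\subsection{The margin on the state constraint}

This appendix is not needed for Theorem~\ref{thm:main}. Let $L'$ agree with $L_\eps$, except that $\inX$ holds on all of $X$. Suppose that $X_0+b\B\subset X$ for a known $b>0$. We show that the negative answer can then be made to exclude $(\phi,L')$ as well.

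Put $c=(\delta_2-\dm)/(1+KT)$, decrease $b$ so that $b\le cT$, and let
$$
\eps'=\min\Big\{\eps,\ \frac{cb}{c+M+\dm}\Big\}.
$$
Let $\sigma$ have period $T$ and realize $(\phi,L')$ for $\S_{\delta_2}$. Let $\x$ be a $\sigma$-controlled trajectory of $\S_{\dm}$, and fix $k\ge0$.

For $\abs{v}\le c$, replacing $\x(kT+s)$ by $\x(kT+s)+sv$ for $0\le s\le T$ adds at most $c+KTc=\delta_2-\dm$ to the disturbance. The result is an initial piece of a $\sigma$-controlled trajectory of $\S_{\delta_2}$, so $\x(kT+s)+cs\B\subset X$. Taking $s=T$, and using the hypothesis on $X_0$ at time $0$, we get $\x(kT)+b\B\subset X$ for every $k$.

Hence $X$ contains the ball about $\x(kT+s)$ of radius
$$
\max\{cs,\ b-(M+\dm)s\}\ge\eps'.
$$
It follows that $L'(\x(t))\subset L_{\eps'}(\x(t))$ for all $t$, so $\sigma$ realizes $(\phi,L_{\eps'})$ for $\S_{\dm}$. It now suffices to apply Theorem~\ref{thm:main} with $(\dm,\eps')$ in place of $(\delta_2,\eps)$.

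\end{document}
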